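# Necessary conditions for nonsmooth retarded Volterra control problems in Banach space under graded controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions are proved for the optimal control of Lipschitz retarded Volterra equations in Banach space with a terminal constraint. A theorem of Seierstad (1999) requires linearized controllability in all directions at all controls near the optimal one. Here it suffices that, near the optimal control, errors in each of a sequence of convex sets can be converted into errors in the next, at a summable cost. The sets need not contain the origin and may have empty interior in the target space. Seierstad's theorem follows, with the best possible penalty constant.

For retarded evolution equations with a common Lipschitz rank, the new condition follows from a condition on the optimal pair alone: the convexified velocity increments contain a fixed ball on a set of times of positive lower density at the final time. If the data are also Gâteaux differentiable along the optimal pair, the maximum principle holds for point targets with a nonzero bounded multiplier. The semigroup is arbitrary, and the reachable set may be relatively compact.

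**Content**

1. Introduction
2. Notation
3. The control system
4. Necessary conditions under graded controllability
5. Necessary conditions for evolution equations
6. Solutions, switching and the variational equation
7. An attainability result
8. Proofs of Theorem 1 and Corollaries 1 and 2
9. Proofs of Theorem 2 and Corollary 3

Appendix

## 1. Introduction

This paper gives first order necessary conditions for the control of the Volterra equation

$$x(t)=x_0(t)+\int_0^t f(t,s,x(\cdot))\,ds,\qquad t\in[0,T],\tag{1}$$

where $f(t,s,x(\cdot))$ depends on the values of $x(\cdot)$ up to time $s$. The constraints are

$$f\in F,\qquad G(x(T))\in C,\tag{2}$$

and one seeks the maximum of

$$\phi(x(T)).\tag{3}$$

The state lies in a Banach space $X$, and $C$ is a closed convex subset of a Banach space $Y$. The data are Lipschitz continuous in the state.

The starting point is Theorem 1 of Seierstad (1999). Formula (n) of that paper is quoted as (Sn). The hypothesis (S15) asks that, at every control near the optimal one, each vector on a sphere about the origin of $Y$ be roughly matched by a first order variation. The conclusion bounds the first order gain in the criterion by a multiple of the first order violation of the constraint. The hypothesis forces the attainable values of $G(x(T))-c$, $c\in C$, to fill a ball about the origin. It therefore excludes abnormal problems. In infinite dimensions it also excludes point targets for evolution equations with a compact semigroup.

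Theorem 1 below replaces (S15) by a weaker, graded condition. It has three main consequences.

- Seierstad's theorem holds with a penalty constant smaller by a factor of at least 256, and the new constant cannot be lowered. The ball in the hypothesis may be centred anywhere, the conclusion then being one-sided (Corollary 1).
- The continuity of derivatives assumed in his maximum principle is superfluous (Corollary 2).
- For retarded evolution equations with a common Lipschitz rank, no controllability or differentiability has to be assumed away from the optimal pair. It is enough that the convexified velocity increments contain a fixed ball on a set of times of positive lower density at $T$ (Theorem 2). For equations without delay in a separable space, with solid convexified velocity sets and data Gâteaux differentiable along the optimal pair, Pontryagin's principle holds on $[0,\tau]$ for almost every $\tau$ (Corollary 3).

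Theorem 2 needs velocity sets with interior points, so it does not cover controls acting on only part of a spatial domain.

Earlier maximum principles for nonlinear problems with infinite dimensional targets rest on a set of variations of finite codimension that persists when the control is perturbed. See Fattorini and Frankowska (1991), Li and Yong (1991), Fattorini (1999), Liu, Lü and Zhang (2018), and Liu, Lü, Zhang and Zhang (2021). Krastanov, Ribarska and Tsachev (2011) ask instead for interior points relative to the closed affine hull. Jourani and Silva (2018) treat Gâteaux derivatives under uniform surjectivity, and Dolgopolik (2019) obtains exact penalties under exact controllability. Time and norm optimal problems for linear equations have been studied without such assumptions, using multipliers on reachable spaces; see Fattorini (2001, 2005) and Wang and Zhang (2016).

Several ideas in the proofs are borrowed. The route from attainability and rapid switching to exact penalization is that of Seierstad (1999). His Theorem 3 also uses a shifted ball, but attains a point only up to a multiple of the centre. Open mapping theorems based on variations are found in Frankowska (1990), and directional regularity in Arutyunov, Avakov and Izmailov (2007). Each stage in Section 7 uses the ordering argument of Brezis and Browder (1976). Changing the norm from stage to stage is familiar from Nash–Moser theory, see Ekeland (2011), and from Lebeau and Robbiano (1995). The reachable spaces in Section 9, and the cancellation of an error by a control that follows the semigroup near a point of density, go back to Fattorini (1964, 2005).

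## 2. Notation

All spaces are real. Put $J=[0,T]$ and $Z=C(J,X)$, with the sup-norm, and let $|x|_s=\max_{t\le s}|x(t)|$. Open balls are written $B(\cdot,\cdot)$. Measurability of vector functions is strong measurability.

Let $\psi$ map an interval $[0,\delta_0)$ into a normed space. Following Seierstad, a set $D$ is a *directional derivative container* (d.d. container) of $\psi$ if the distance from $(\psi(\delta)-\psi(0))/\delta$ to $D$ tends to $0$ as $\delta\downarrow0$.

A family $F$ of functions $J\times J\times Z\to X$ is *closed under switching* if $1_E(s)f+1_{J\setminus E}(s)g\in F$ for all $f,g\in F$ and measurable $E\subset J$. The pseudometric $\sigma(f,g)$ is the least measure of a set of times $s$ outside which $f(\cdot,s,\cdot)=g(\cdot,s,\cdot)$. Elements of $\operatorname{co}F$ are regarded as formal finite convex combinations $\tilde f=\sum\lambda_if_i$. For these, put
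$$\sigma(\tilde f,f)=\sum\lambda_i\sigma(f_i,f).$$

For $\Lambda>0$ and a convex set $W$ in a normed space, define the open convex cone

$$\mathcal O(\Lambda,W)=\{(w,z):\ w>\Lambda\alpha\ \text{ and }\ -z\in\alpha\operatorname{int}W\ \text{ for some }\alpha>0\}.\tag{4}$$

In particular, $(w,z)\notin\mathcal O(\Lambda,B(0,\varrho))$ means that $w\le\Lambda|z|/\varrho$.

## 3. The control system

Let $x_0\in Z$. Throughout, $(x^*,f^*)$ is an optimal pair in (1)–(3), and $c^*=G(x^*(T))$. The following is assumed, for some $\varsigma,M>0$.

**(5)** $F$ is closed under switching and complete in $\sigma$. For $f\in F$ and $x\in B(x^*,\varsigma)$, the map $s\mapsto f(\cdot,s,x)$ is measurable from $J$ into $Z$, and $f(\cdot,s,x)$ depends only on $x|_{[0,s]}$.

**(6)** On $B(x^*,\varsigma)$, each $f\in F$ is bounded by $M$ and is Lipschitz continuous in $x$ with a rank $M^f$ independent of $(t,s)$.

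**(7)** $G$ and $\phi$ are Lipschitz continuous on $B(x^*(T),\varsigma)$, and $\phi$ has rank $M_\phi>0$.

These are (S6)–(S9), with the closedness in (S6) understood as completeness.

**Remark 1.** A family generated by all measurable controls $u(\cdot)$ with values in a given set is closed under switching and complete. Indeed, a Cauchy sequence has a subsequence with summable consecutive distances. For almost every $s$ this subsequence is eventually constant, and its limit is generated by pasting together countably many controls. $\square$

Define $\zeta$ and $\ell$ by
$$2M\zeta e^{2TM^{f^*}}=\varsigma/2,\qquad \ell=2MM_\phi e^{TM^{f^*}}.$$
By Lemma 1 below, each $f\in\operatorname{co}F$ with $\sigma(f,f^*)<\zeta$ has a unique solution $x^f\in B(x^*,\varsigma)$. For pairs $a=(f,c)$ with $c\in C$, write
$$H(a)=G(x^f(T))-c,\qquad \rho(a,a')=\max\{\sigma(f,f'),|c-c'|\},\qquad a^*=(f^*,c^*).$$

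Given $\tilde f\in\operatorname{co}F$ and $c\in C$, put $f^\delta=(1-\delta)f^*+\delta\tilde f$ and

$$q_\delta=\frac{x^{f^\delta}-x^*}{\delta},\quad w_\delta=\frac{\phi(x^{f^\delta}(T))-\phi(x^*(T))}{\delta},\quad z_\delta=\frac{G(x^{f^\delta}(T))-c^*}{\delta}-(c-c^*).\tag{8}$$

Some results use the following assumption, which concerns the optimal pair only.

**(9)** For a.e. $s$, the map $x\mapsto f^*(\cdot,s,x)\in Z$ has directional derivatives $Df^*(\cdot,s;q)$ at $x^*$ in all directions $q$. The maps $\phi$ and $G$ have directional derivatives $D\phi$ and $DG$ at $x^*(T)$.

Under (9), Lemma 3 shows that $q_\delta$ converges in $Z$ to the solution of

$$q(t)=\int_0^t\big[Df^*(t,s;q)+\tilde f(t,s,x^*)-f^*(t,s,x^*)\big]ds,\tag{10}$$

and that $(w_\delta,z_\delta)$ converges to

$$w=D\phi(q(T)),\qquad z=DG(q(T))-(c-c^*).\tag{11}$$

## 4. Necessary conditions under graded controllability

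A *grading* consists of the following entities, for $k=0,1,2,\dots$

- Families $F_k\subset F_{k+1}\subset F$ that contain $f^*$, are complete and are closed under switching, and closed convex sets $C_k\subset C_{k+1}\subset C$ that contain $c^*$. Put $A_k=F_k\times C_k$ and $\operatorname{co}A_k=\operatorname{co}F_k\times C_k$.
- Linear subspaces $Y_k\subset Y_{k+1}\subset Y$, each with a norm of its own.
- Nonempty closed convex sets $W_k\subset Y_k$ such that $\sup_{y\in W_k}|y|\to0$, in the norm of $Y$.
- Numbers $K_k>0$ with $\kappa:=\sum K_k<\infty$.

Closedness and interior of $W_k$ refer to $Y_k$. One further property is required.

**(12)** For $a=(f,c)\in\operatorname{co}A_k$ with $\sigma(f,f^*)<\zeta$, the vector $H(a)$ lies in $Y_k$. As an element of $Y_k$, it depends continuously on $(x^f,c)\in Z\times Y$.

The controllability condition is the following.

**(13)** There is an $r\in(0,\zeta)$ with this property. Let $k\ge0$ and $v\in W_k$, and let $a\in A_{k+1}$ satisfy $\rho(a,a^*)\le r$ and $\operatorname{dist}(a,A_k)\le rK_k$. Then there are arbitrarily small $\delta>0$, with corresponding $\tilde a\in\operatorname{co}A_{k+1}$, such that
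$$\rho(\tilde a,a)<K_k\delta,\qquad v-\frac{H(\tilde a)-H(a)}{\delta}\in\operatorname{int}W_{k+1}.$$

Thus a variation of size $K_k$ must turn an error in $W_k$ into an error in $W_{k+1}$. No particular error has to be removed completely.

**Theorem 1.** Assume (5)–(7), and let a grading satisfy (12) and (13). Let $(\tilde f,c)\in\operatorname{co}A_0$ and $\Lambda>\ell\kappa$. Then

$$(w_\delta,z_\delta)\notin\mathcal O(\Lambda,W_0)\quad\text{for all sufficiently small }\delta>0.\tag{14}$$

$\square$

Consequently, every d.d. container in $\mathbb R\times Y_0$ for these difference quotients has distance zero from the complement of the cone. The theorem can also be applied with the first $m$ terms of the grading discarded, which gives a condition for each $\operatorname{co}A_m$.

The simplest gradings have $F_k=F$, $C_k=C$ and $Y_k=Y$. For $f\in F$ near $f^*$ and $\tilde f\in\operatorname{co}F$, let $\Psi(\tilde f,f)\subset\mathbb R\times Y$ be any d.d. container of
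$$\delta\mapsto(\phi,G)\big(x^{(1-\delta)f+\delta\tilde f}(T)\big).$$

**Corollary 1.** Assume (5)–(7). Let $z^*\in Y$, $\mu\in(0,1)$ and $\mu'>0$. Suppose that for every $f$ in a neighbourhood of $f^*$ and every $v\in\operatorname{cl}B(z^*,\mu')$ there are $\tilde\delta>0$, $\tilde f\in\operatorname{co}F$ and $c''\in C\cap\operatorname{cl}B(c^*,1)$ with $\sigma(\tilde f,f)\le\tilde\delta$ and

$$\sup\{|\tilde\delta v-z+\tilde\delta(c''-c^*)|:(w,z)\in\Psi(\tilde f,f)\}\le(1-\mu)\tilde\delta\mu'.\tag{15}$$

Then, for all $\tilde f\in\operatorname{co}F$, $c\in C$, $\Lambda>\ell$ and $\varrho\in(0,\mu\mu')$,

$$(w_\delta,z_\delta)\notin\mathcal O(\Lambda,B(z^*,\varrho))\quad\text{for all sufficiently small }\delta>0.\tag{16}$$

If $z^*=0$, then

$$\inf\Big\{w-\frac{\ell}{\mu\mu'}\,|z-c+c^*|:(w,z)\in\Psi(\tilde f,f^*)\Big\}\le0.\tag{17}$$

$\square$

**Remark 2.** Under Seierstad's additional assumptions (S10) and (S11), his result (S43) says that one may take
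$$\Psi(\tilde f,f)=\bigcup_{y\in Q(T,\tilde f,f)}D\phi(x^f(T))(y)\times DG(x^f(T))(y).$$
Here $Q(T,\tilde f,f)$ is the set of endpoints of his variational inclusion, and $D\phi$, $DG$ are his containers.

With this choice, (S15) is (15) for $z^*=0$ and $|v|=\mu'$. It extends to $tv$, $0<t<1$, on replacing $\tilde\delta$ by $\tilde\delta/t$ and $c''$ by $c^*+t(c''-c^*)$. For $v=0$, take $\tilde f=f$ and $c''=c^*$.

Hence (17) contains his Theorem 1. His constant (S17) is at least $256\,\ell/(\mu^2\mu')$. Appendix A shows that $\ell/(\mu\mu')$ is best possible. $\square$

**Corollary 2.** In the situation of Corollary 1, let (9) hold with linear derivatives. Then there is a nonzero pair $(\lambda_0,\lambda^*)\in[0,\infty)\times Y^*$ such that, in the notation (11),

$$\lambda_0w+\langle\lambda^*,z\rangle\le0\tag{18}$$

for all $\tilde f\in\operatorname{co}F$ and $c\in C$. If $|z^*|<\mu\mu'$, then $\lambda_0>0$. $\square$

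**Remark 3.** Inequality (18) is the maximum principle (S20). Seierstad's Corollary 1 assumes Gâteaux differentiability near $x^*$, a common Lipschitz rank, the inclusion (S19), and continuity of the derivatives of $f^*$ and $G$.

The first three assumptions imply (15), with $\tilde\delta=T+1$ and a rescaled ball. To see this, note that (S19) linearizes $f^*$ instead of $f$ along $x^f$. By Gronwall's inequality, this changes the variations by $O(\sigma(f,f^*))$, uniformly in $\tilde f$, and (15) tolerates such an error. The continuity assumption can therefore be dropped. $\square$

Proofs are given in Sections 6–8.

## 5. Necessary conditions for evolution equations

Suppose now that the constrained part of the state is a mild solution of an evolution equation.

**(19)** $G$ is bounded and linear, and $M^f\le L$ for all $f\in F$. There is a strongly continuous semigroup $S$ on $Y$ such that, with $h_f(s,x):=Gf(s,s,x)$,
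$$Gf(t,s,x)=S(t-s)h_f(s,x),\qquad s\le t.$$

Let $\Gamma$ be the generator of $S$, let $N=\sup_{t\in J}\|S(t)\|$, and put $h^*=h_{f^*}$. The function $h_f$ may depend on the whole past of $x$. The unconstrained part of the state may obey any equation of type (1).

The next condition involves the optimal pair only.

**(20)** There are $b\in Y$, $\varepsilon>0$ and a measurable set $E\subset J$ with
$$\liminf_{d\downarrow0}\frac{\operatorname{meas}(E\cap[T-d,T])}{d}>0,$$
such that each $e\in\operatorname{cl}B(b,\varepsilon)$ admits a sequence $f_n\in F$ with
$$e\in\operatorname{cl}\operatorname{co}\{h_{f_n}(s,x^*)-h^*(s,x^*):n\ge1\}\quad\text{for a.e. }s\in E.$$

For example, let $h_f=g(s,x)+u(s)$, where $u$ takes values in a bounded set whose closed convex hull has interior points. Then (20) holds if the optimal control has a limit at $T$. It does not matter whether that control is saturated.

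**Theorem 2.** Assume (5)–(7), (19) and (20). Put $\varepsilon_1=\varepsilon/(4N)$. Let $\tilde f\in\operatorname{co}F$, and let $c\in C$ satisfy $c-c^*\in D(\Gamma)$.

(a) Let $\beta>0$. For each sufficiently small $d>0$, and then for all sufficiently small $\delta>0$,

$$|Gq_\delta(T-d)-(c-c^*)+\beta b|<\varepsilon_1\beta\quad\Longrightarrow\quad w_\delta\le3\ell\beta.\tag{21}$$

(b) If (9) holds, then $(w,z)\notin\mathcal O(3\ell,B(b,\varepsilon_1))$. In particular, $w\le3\ell|z|/\varepsilon_1$ when $b=0$.

(c) If (9) holds with linear derivatives, there is a nonzero pair $(\lambda_0,\lambda^*)\in[0,\infty)\times Y^*$ for which (18) holds for all such $\tilde f$ and $c$. If $b=0$, then $\lambda_0>0$. $\square$

For a point target, (c) is the full maximum principle. For a larger target, transversality is asserted only for directions in $D(\Gamma)$.

**Remark 4.** Let $C$ be a point, let $\dim Y=\infty$, and let $S(t)$ be compact for $t>0$. Since the $h_f$ are uniformly bounded, the range of $H$ is relatively compact. On the other hand, Theorem 3 below, with the grading used for Corollary 1, shows that (15) makes this range contain a ball. So (15) fails for every $z^*$, and neither Theorem 1 nor Corollary 1 of Seierstad (1999) applies. Under (19) and (20), the graded condition nevertheless holds, as Section 9 shows. $\square$

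Without delay, the density requirement can be relaxed. Let $Y$ be separable, let $U$ be a separable metric space, and consider the problem

$$\max\int_0^Th_0(s,y(s),u(s))\,ds,\qquad y'=\Gamma y+h(s,y,u),\quad y(0)=y_0,\quad y(T)=y_T,\tag{22}$$

with mild solutions and measurable controls in $U$. Let $(y^*,u^*)$ be optimal. Assume that $(h_0,h)$ is measurable in $s$ and continuous in $(y,u)$. Assume also that it is uniformly bounded and uniformly Lipschitz in $y$ for $|y-y^*(s)|<\varsigma$, and Gâteaux differentiable in $y$ at $(s,y^*(s),u^*(s))$ for a.e. $s$. Put
$$V(s)=\operatorname{cl}\operatorname{co}h(s,y^*(s),U)-h(s,y^*(s),u^*(s)).$$
Call $\tau\in(0,T]$ *regular* if some fixed ball lies in $V(s)$ for a set of times that has positive measure in every interval $(\tau-d,\tau)$.

**Corollary 3.** For each regular $\tau$ there is a nonzero pair $(\lambda_0,p(\tau))\in[0,\infty)\times Y^*$ such that, for a.e. $s\in[0,\tau]$,

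$$u^*(s)\ \text{ maximizes }\ \lambda_0h_0(s,y^*(s),u)+\langle p(s),h(s,y^*(s),u)\rangle\ \text{ over }u\in U.\tag{23}$$

Here $p$ is the weak* mild solution of $-p'=\Gamma^*p+h_y^*p+\lambda_0h_{0,y}$ on $[0,\tau]$. If $V(s)$ has interior points for a.e. $s$, then almost every $\tau$ is regular. $\square$

Appendix B shows that the conclusion can fail at a time that is not regular, even when every $V(s)$ is a unit ball.

## 6. Solutions, switching and the variational equation

The three lemmas in this section are standard. Proofs are included to fix the constants.

**Lemma 1.** If $\tilde f\in\operatorname{co}F$ and $\sigma(\tilde f,f^*)<\zeta$, then (1) has a unique solution $x^{\tilde f}$ in $B(x^*,\varsigma)$. If also $f\in F$ and $\sigma(f,f^*)<\zeta$, then

$$|x^{\tilde f}-x^f|\le2M\sigma(\tilde f,f)\exp\big(TM^{f^*}+M^f\sigma(f,f^*)\big).\tag{24}$$

When all ranks are at most $L$, the exponent may be replaced by $LT$.

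*Proof.* Let $x,x'\in B(x^*,\varsigma)$. Stopping $x-x^*$ and $x'-x^*$ at time $s$ keeps both functions in the ball. Hence
$$|f(\cdot,s,x)-f(\cdot,s,x')|\le M^f|x-x'|_s.$$
Outside a set of measure $\sigma(f,f^*)$, the rank $M^{f^*}$ may be used. Moreover,
$$\int_J|\tilde f(\cdot,s,x)-f(\cdot,s,x)|\,ds\le2M\sigma(\tilde f,f).$$
Gronwall's inequality gives (24), and also uniqueness.

For existence, compose $\tilde f$ with the pointwise radial retraction of $x(t)$ onto $\operatorname{cl}B(x^*(t),\varsigma/2)$. This retraction has rank at most 2 and preserves retarded dependence. Picard iteration solves the modified equation on $J$. By Gronwall's inequality, the solution is within $2M\sigma(\tilde f,f^*)e^{2TM^{f^*}}<\varsigma/2$ of $x^*$. So it solves (1). $\square$

**Lemma 2.** (Rapid switching.) Let $\tilde f=\sum\lambda_if_i$ satisfy $\sigma(\tilde f,f^*)<\zeta$. There are functions $\hat f_n$, obtained by switching between the $f_i$, such that $x^{\hat f_n}\to x^{\tilde f}$ in $Z$ and
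$$\limsup_n\sigma(\hat f_n,f)\le\sigma(\tilde f,f)\quad\text{for every }f\in F.$$

*Proof.* Divide $J$ into $n$ equal intervals, and divide each of these in the proportions $\lambda_i$. Let $E_i^n$ be the union of the $i$-th parts, and put $\hat f_n=\sum1_{E_i^n}f_i$. For every Bochner integrable $\psi$,
$$\sup_{t\in J}\Big|\int_0^t(1_{E_i^n}-\lambda_i)\psi\,ds\Big|\to0.$$
This is clear for step functions and follows in general by density.

Taking for $\psi$ the indicator of a set of measure $\sigma(f_i,f)$ outside which $f_i=f$ gives the assertion about $\sigma$. In particular, $x^{\hat f_n}$ exists for large $n$. Taking $\psi(s)=f_i(\cdot,s,x^{\tilde f})$ and applying Gronwall's inequality with rank $\max_iM^{f_i}$ gives the convergence. $\square$

**Lemma 3.** Under (9), $q_\delta\to q$ in $Z$ and $(w_\delta,z_\delta)\to(w,z)$.

*Proof.* The derivative $Df^*(\cdot,s;q)$ inherits measurability, retarded dependence and the Lipschitz rank from the difference quotients. So (10) has a unique solution. By (24), the $q_\delta$ are bounded. Subtracting (10) from the equation for $q_\delta$ gives
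$$|q_\delta-q|_t\le M^{f^*}\!\int_0^t|q_\delta-q|_s\,ds+\int_J\Big|\frac{f^*(\cdot,s,x^*+\delta q)-f^*(\cdot,s,x^*)}{\delta}-Df^*(\cdot,s;q)\Big|ds+O(\delta).$$
The second integral tends to zero by dominated convergence. Gronwall's inequality and (7) finish the proof. $\square$

## 7. An attainability result

Optimality is not used in this section.

**Theorem 3.** Let a grading satisfy (12) and (13). Let $a_0\in A_0$, $y\in Y_0$ and $s\in(0,r]$ satisfy
$$\rho(a_0,a^*)+\kappa s\le r,\qquad y-H(a_0)\in sW_0.$$
Then there is an $\bar a\in F\times C$ with $H(\bar a)=y$ and $\rho(\bar a,a_0)\le\kappa s$.

*Proof.* It suffices to construct $a_k\in A_k$ with
$$y-H(a_k)\in sW_k,\qquad \rho(a_{k+1},a_k)\le K_ks.$$
Indeed, such a sequence converges in the complete space $F\times C$, and $H(a_k)\to y$ in $Y$. By (24) and (7), $H$ is continuous into $Y$, so the limit is the required $\bar a$.

Suppose that $a_0,\dots,a_k$ have been constructed. Write $y-H(a_k)=sv$ with $v\in W_k$. Let $P$ be the set of pairs $(a,\tau)\in A_{k+1}\times[0,s]$ with $\rho(a,a_k)\le K_k\tau$. Each such $a$ satisfies the restrictions in (13).

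Say that $(a',\tau')\in P$ *follows* $(a,\tau)\in P$ if $\tau'\ge\tau$ and
$$\rho(a',a)\le K_k(\tau'-\tau),\qquad(\tau'-\tau)v-\big(H(a')-H(a)\big)\in(\tau'-\tau)W_{k+1}.$$
This relation is reflexive. It is transitive because $W_{k+1}$ is convex. The set of followers of a given pair is closed, by (12), (24) and the closedness of $W_{k+1}$.

Start from $(a_k,0)$. Pass repeatedly to a follower that increases $\tau$ by at least half the supremum of the possible increases. The values of $\tau$ converge, so the first components form a Cauchy sequence in $A_{k+1}$. The limit $(\hat a,\hat\tau)$ follows every member of the sequence. The possible increases tend to zero, so no follower of the limit has $\tau>\hat\tau$.

Suppose that $\hat\tau<s$. Apply (13) at $\hat a$, with $\delta\le s-\hat\tau$. Both relations in (13) are strict. By Lemma 2 and (12), they remain true when $\tilde a$ is replaced by a suitable $a'\in A_{k+1}$. Then $(a',\hat\tau+\delta)$ follows $(\hat a,\hat\tau)$, a contradiction.

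Hence $\hat\tau=s$. Since $(\hat a,s)$ follows $(a_k,0)$, we have $\rho(\hat a,a_k)\le K_ks$ and
$$y-H(\hat a)=sv-\big(H(\hat a)-H(a_k)\big)\in sW_{k+1}.$$
Put $a_{k+1}=\hat a$. $\square$

## 8. Proofs of Theorem 1 and Corollaries 1 and 2

**Proof of Theorem 1.** Let $L_1$ bound the ranks of $f^*$ and of the finitely many functions that make up $\tilde f$. Put $c^\delta=c^*+\delta(c-c^*)$, so that $H(f^\delta,c^\delta)=\delta z_\delta$. By (24), $|w_\delta|\le\ell T$.

Suppose that $(w_\delta,z_\delta)\in\mathcal O(\Lambda,W_0)$, and let $\alpha$ be as in (4). Then $\alpha<\ell T/\Lambda$. By Lemma 2 and (12), there are $\hat f_n\in F_0$, of rank at most $L_1$, with
$$x^{\hat f_n}\to x^{f^\delta},\qquad\sigma(\hat f_n,f^*)\le2T\delta,\qquad-H(\hat f_n,c^\delta)\in\alpha\delta W_0.$$

If $\delta$ is small, independently of $\alpha$, Theorem 3 applies with $y=0$ and $s=\alpha\delta$. It gives an admissible $\bar f_n$ with $\sigma(\bar f_n,\hat f_n)\le\kappa\alpha\delta$. By optimality and (24),
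$$\phi(x^{\hat f_n}(T))-\phi(x^*(T))\le\phi(x^{\hat f_n}(T))-\phi(x^{\bar f_n}(T))\le\ell e^{2L_1T\delta}\kappa\alpha\delta.$$
Letting $n\to\infty$ gives $\Lambda\alpha<w_\delta\le\ell\kappa e^{2L_1T\delta}\alpha$. Since $\Lambda>\ell\kappa$, this is impossible for small $\delta$. $\square$

**Proof of Corollary 1.** Take $F_k=F$, $C_k=C$ and $Y_k=Y$. For small $r>0$, put
$$\theta=1-\mu+2r/\mu'<1,\qquad K_k=(1+2r)\theta^k,\qquad W_k=\theta^k\operatorname{cl}B\big(z^*/(1-\theta),\mu'\big).$$
Property (12) follows from (7).

Let $a=(f,c)$ satisfy $\rho(a,a^*)\le r$. Any $y\in W_k$ can be written
$$y=\theta^k\big(v+\theta z^*/(1-\theta)\big),\qquad|v-z^*|\le\mu'.$$
Choose $(\tilde\delta,\tilde f,c'')$ as in (15) for this $v$. For small $\delta$, put
$$\tilde a=\big(f+\delta\theta^k(\tilde f-f)/\tilde\delta,\ \ c+\delta\theta^k(c''-c)\big)\in\operatorname{co}F\times C.$$
Then $\rho(\tilde a,a)\le(1+r)\theta^k\delta<K_k\delta$. By (15) and the definition of a container,
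$$\Big|v-\frac{H(\tilde a)-H(a)}{\theta^k\delta}\Big|\le(1-\mu)\mu'+r+o(1)<\theta\mu'$$
for small $\delta$. This says that $y-(H(\tilde a)-H(a))/\delta\in\operatorname{int}W_{k+1}$. So (13) holds, with $\kappa=(1+2r)/(1-\theta)$.

By (4),
$$\mathcal O\big(\Lambda/(1-\theta),W_0\big)=\mathcal O\big(\Lambda,B(z^*,\mu\mu'-2r)\big).$$
Theorem 1 therefore gives (16), on choosing $r$ so that $(1+2r)\ell<\Lambda$ and $\mu\mu'-2r>\varrho$.

If $z^*=0$, then (16) reads $w_\delta\le\Lambda|z_\delta|/\varrho$. The $z_\delta$ are bounded, so letting $\Lambda\downarrow\ell$ and $\varrho\uparrow\mu\mu'$ gives
$$\limsup_{\delta\downarrow0}\big(w_\delta-\ell|z_\delta|/(\mu\mu')\big)\le0.$$
This implies (17). $\square$

**Proof of Corollary 2.** By linearity, the pairs $(w,z)$ in (11) form a convex set containing the origin. By Lemma 3 and (16), this set misses the nonempty open convex cone $\mathcal O(\Lambda,B(z^*,\varrho))$.

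Separation gives a nonzero $(\lambda_0,\lambda^*)$ that is nonpositive on the set and positive on the cone. The cone is stable under increase of $w$, so $\lambda_0\ge0$. If $|z^*|<\mu\mu'$, choose $\varrho>|z^*|$. The cone then contains $(1,0)$, so $\lambda_0>0$. $\square$

## 9. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Put $M_1=2Me^{LT}$ and $L_2=\|G\|L$. By (19), for $f\in\operatorname{co}F$ near $f^*$,

$$G(x^f(t)-x^*(t))=\int_0^tS(t-s)\big[h_f(s,x^f)-h^*(s,x^*)\big]ds.\tag{25}$$

*Step 1. The grading.* Choose $\theta\in(0,1/2]$ such that $\operatorname{meas}(E\cap[T-d,T])\ge2\theta d$ for all small $d$. For such a $d\le1$, put
$$d_k=\theta^kd,\qquad t_k=T-d_k,\qquad I_k=[t_k,t_{k+1}],\qquad K_k=d_k.$$
Then $\operatorname{meas}(E\cap I_k)\ge\theta d_k$ and $\kappa\le2d$.

Let $F_k$ consist of those $f\in F$ that equal $f^*$ for a.e. $s>t_k$. Let every $C_k$ be the segment $[c^*,c]$. For $e\in Y$ and $v\in L^\infty(t_k,T;Y)$, define
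$$R_k(e,v)=S(d_k)e+\int_{t_k}^TS(T-s)v(s)\,ds.$$
Let $Y_k$ be the range of $R_k$, with the norm
$$\|y\|_k=\inf\Big\{\max\Big(\frac{|e|}{\varepsilon_1d_k},\frac{|v|_\infty}{\nu_k}\Big):y=R_k(e,v)\Big\},$$
where
$$\nu_k=\sqrt d+(L_2M_1+2)\sum_{j<k}d_j.$$
Let $W_k$ be the closed unit ball of $Y_k$ with centre $R_k(d_kb,0)$.

The semigroup property gives $Y_k\subset Y_{k+1}$. The elements of $W_k$ have norm $O(d_k)$ in $Y$. For $(f,c')\in\operatorname{co}A_k$, (25) gives

$$H(f,c')=R_k\Big(G(x^f(t_k)-x^*(t_k)),\ h^*(\cdot,x^f)-h^*(\cdot,x^*)\Big)-(c'-c^*).\tag{26}$$

Also $c-c^*=R_k(c-c^*,-\Gamma(c-c^*))$. Hence (12) holds.

*Step 2. Construction of a variation.* It will be shown that (13) holds when $r$ and $d$ are small. Below, the constants in $O(\cdot)$ do not depend on $k$, $r$, $d$ or $\delta$.

Let $a=(f,c')$ be as in (13), with $r<\theta/2$. Then $f=f^*$ on $I_k$ outside a set of measure less than $\theta d_k$. So there is a set $E'\subset E\cap I_k$ of positive measure on which $f=f^*$.

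Let $y\in W_k$. Choose a representation $y=R_k(e,v)$ with
$$|e-d_kb|\le2\varepsilon_1d_k,\qquad|v|_\infty\le\nu_k+d_k.$$
Put $l=t_{k+1}-t_k=(1-\theta)d_k$, and define
$$g(s)=b+S(s-t_k)(e-d_kb)/l,\qquad\omega=\frac{l}{\operatorname{meas}E'}\,1_{E'}\,g.$$
The function $g$ is continuous on $I_k$, and $|g-b|\le4N\varepsilon_1=\varepsilon$.

There are finitely many $\alpha_i\ge0$ and $f_i\in F_{k+1}$, with $f_i=f$ outside $E'$, such that

$$\sum\alpha_i\sigma(f_i,f)\le l,\qquad\int_{I_k}\Big|\sum\alpha_i(h_{f_i}-h_f)(s,x^*)-\omega(s)\Big|ds\le rd_k.\tag{27}$$

To obtain them, approximate $g$ uniformly by a step function with values in $\operatorname{cl}B(b,\varepsilon)$. By (20), at almost every $s\in E'$ the value of this step function is approximated by one of countably many rational convex combinations of the functions $h_{f_n}-h^*$. This splits $E'$ into countably many measurable pieces. Keep finitely many pieces, omitting a set of arbitrarily small measure.

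On each retained piece, switch from $f$ to each $f_n$ that occurs in the corresponding combination. Give the resulting function the weight of $f_n$ in that combination, multiplied by $l/\operatorname{meas}E'$. This yields (27).

For small $\delta\le1$, put
$$f'=f+\delta\sum\alpha_i(f_i-f),\qquad\tilde a=(f',c').$$
Then $\tilde a\in\operatorname{co}A_{k+1}$ and $\rho(\tilde a,a)\le l\delta<K_k\delta$.

*Step 3. The remaining error.* Put $\xi=(x^{f'}-x^f)/\delta$. This function vanishes on $[0,t_k]$. By Lemma 1,
$$|\xi|\le M_1d_k,\qquad|x^{f'}-x^*|\le M_1(r+d).$$
By (26),
$$\frac{H(\tilde a)-H(a)}{\delta}=R_{k+1}\big(G\xi(t_{k+1}),v_1\big),\qquad|v_1|_\infty\le L_2M_1d_k.$$
By (25),
$$G\xi(t_{k+1})=\int_{I_k}S(t_{k+1}-s)\Big[\frac{h_f(s,x^{f'})-h_f(s,x^f)}{\delta}+\sum\alpha_i(h_{f_i}-h_f)(s,x^{f'})\Big]ds.$$

The first term contributes $O(d_k^2)$. In the second, replacing $x^{f'}$ by $x^*$ costs $O((r+d)d_k)$, by the first inequality in (27). The second inequality in (27) then allows the sum to be replaced by $\omega$. With $m(d)=\sup_{t\le d}|S(t)b-b|$, it follows that
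$$G\xi(t_{k+1})=S(l)(e-d_kb)+lb+O\big((r+d+m(d))d_k\big).$$

On the other hand,
$$y=R_{k+1}\Big(S(l)e+\int_{I_k}S(t_{k+1}-s)v(s)\,ds,\ v\Big),$$
and the integral here is $O(\sqrt d\,d_k)$. Since $d_k-l=d_{k+1}$, subtraction gives
$$y-\frac{H(\tilde a)-H(a)}{\delta}=R_{k+1}(e',v-v_1),$$
where
$$|e'-d_{k+1}b|=O\big((r+\sqrt d+m(d))d_k\big),\qquad|v-v_1|_\infty\le\nu_k+(L_2M_1+1)d_k<\nu_{k+1}.$$

Now $m(d)\to0$ as $d\downarrow0$, and $d_{k+1}=\theta d_k$. So if $r$ and $d$ are small, then $|e'-d_{k+1}b|<\varepsilon_1d_{k+1}$ for every $k$. The remaining error thus lies in $\operatorname{int}W_{k+1}$, and (13) is proved.

*Step 4. The conclusions.* Let $\tilde f^{\,d}\in\operatorname{co}F_0$ be obtained from $\tilde f$ by switching to $f^*$ after $T-d$. Denote its difference quotients by $q_\delta^d$, $w_\delta^d$ and $z_\delta^d$. Then $q_\delta^d=q_\delta$ on $[0,T-d]$, and Gronwall's inequality gives $|w_\delta^d-w_\delta|\le M_\phi M_1d$. By (26),
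$$z_\delta^d=R_0\big(Gq_\delta(T-d)-(c-c^*),\,v_2\big),\qquad|v_2|_\infty\le L_2M_1T+|\Gamma(c-c^*)|.$$

Take $d$ so small that this bound is less than $\beta/\sqrt d$ and that $M_\phi M_1d\le\ell\beta/2$. The premise of (21) then implies
$$-z_\delta^d\in(\beta/d)\operatorname{int}W_0.$$
Theorem 1, with $\Lambda=5\ell d/2>\ell\kappa$, gives $w_\delta^d\le5\ell\beta/2$ for small $\delta$. This proves (a).

Suppose that (b) fails. Then $w>3\ell\beta$ and $|z+\beta b|<\varepsilon_1\beta$ for some $\beta>0$. Since $q$ is continuous and $q_\delta\to q$, the premise of (21) holds for small $d$ and $\delta$. Since $w_\delta\to w$, this contradicts (a).

Finally, $C\cap(c^*+D(\Gamma))$ is convex. So (c) follows from (b) by the separation argument used for Corollary 2. $\square$

**Proof of Corollary 3.** Write (22) in the form (1)–(3), with $X=\mathbb R\times Y$ and
$$f_u(t,s,x)=\Big(h_0(s,y(s),u(s)),\ S((t-s)^+)h(s,y(s),u(s))\Big),\qquad x=(x^0,y).$$
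Let $\phi$ and $G$ be the two coordinate projections. Then (5)–(7), (9) and (19) hold. Because there is no delay, $u^*$ is also optimal on each $[0,\tau']$, with target $y^*(\tau')$.

By separability, each set
$$E_{b,\varepsilon}=\{s:\operatorname{cl}B(b,\varepsilon)\subset V(s)\}$$
is measurable. The sequence required in (20) can be generated by constant controls from a countable dense subset of $U$.

Let $\tau$ be regular. Then some $E_{b,\varepsilon}$ has points of density $\tau_n\uparrow\tau$. Apply Theorem 2(b) on $[0,\tau_n]$, using the constants $\ell$ and $N$ of the whole interval $J$. For every $\tilde f\in\operatorname{co}F$, the solution $q=(q^0,q^1)$ of (10) satisfies
$$q(\tau_n)\notin\mathcal O(3\ell,B(b,\varepsilon_1)).$$
The cone is open, so the same holds for $q(\tau)$. Separation gives a nonzero $(\lambda_0,p(\tau))$, with $\lambda_0\ge0$, such that
$$\lambda_0q^0(\tau)+\langle p(\tau),q^1(\tau)\rangle\le0\quad\text{for all }\tilde f.$$

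Let $q_{s,e}$ be the mild solution of $q'=\Gamma q+h_yq$ with $q(s)=e$. The adjoint function is given by
$$\langle p(s),e\rangle=\langle p(\tau),q_{s,e}(\tau)\rangle+\lambda_0\int_s^\tau h_{0,y}(t)q_{s,e}(t)\,dt.$$
By variation of constants, the last inequality says, for $\tilde f=f_u$, that the integral over $[0,\tau]$ of the expression in (23) is no larger for $u(\cdot)$ than for $u^*(\cdot)$. Switching on arbitrary measurable sets to values in a countable dense subset of $U$ gives (23).

If almost every $V(s)$ has interior points, countably many sets $E_{b,\varepsilon}$ cover almost all of $J$. Almost every $\tau$ is a point of density of one of them, and so is regular. $\square$

## Appendix

### A. The constant in (17) is best possible

Fix $M$, $M_\phi$, $L$, $T$, $\mu$ and $\mu'$. Let $\epsilon>0$ be small, and put $M'=M-2\epsilon$ and $\varsigma=\epsilon/(1+L)$. In $\mathbb R^2$ with the maximum norm, consider
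$$x_1'=M'+L(x_1-M's)+e^{L(s-\epsilon)}u_1,\qquad x_2'=u_2,\qquad x(0)=0.$$
For $s>\epsilon$ the control is $0$. For $s\le\epsilon$ it takes values in
$$\big\{(0,0),\ (-2M',M),\ (-2M',-M),\ (\epsilon,\ \epsilon M/(2M'))\big\}.$$
Let $\phi=M_\phi x_1$, $G=(1+\epsilon)\mu\mu'x_2/M$, $C=\{0\}$ and $u^*=0$. Then (5)–(7) hold with the prescribed $M$ and with $M^f=L$.

Every control value satisfies $u_1\le2M'u_2/M$. Hence
$$\phi(x(T))-\phi(x^*(T))\le\Lambda_\epsilon G(x(T)),\qquad\Lambda_\epsilon=\frac{2M'M_\phi e^{L(T-\epsilon)}}{(1+\epsilon)\mu\mu'}.$$
So $u^*$ is optimal. If the last control value is used on $[0,\epsilon]$, equality holds and $G(x(T))>0$. The system is affine, so (17) fails for the exact derivatives with any constant below $\Lambda_\epsilon$.

It remains to check (15), with $z^*=0$. Let $\sigma(f,f^*)<\epsilon/2$. Switch to $(-2M',\pm M)$ on a subset of $[0,\epsilon]$, of measure $\tilde\delta/(1+\epsilon)$, on which $f=f^*$. This gives $z=\pm\tilde\delta\mu\mu'$. So (15) holds for $v=\pm\mu'$, and hence for $|v|\le\mu'$ by Remark 2.

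Finally, $\Lambda_\epsilon\to\ell/(\mu\mu')$ as $\epsilon\downarrow0$.

### B. The need for a fixed ball

The following example is of the kind studied by Fattorini (2001). In (22), let $Y=\ell^2$, with $S(t)e_n=e^{-n^2t}e_n$. Let $h=u$, and let $U$ be the closed unit ball. Put
$$\pi(s)=\sum_{n\ge1}e^{-n^2(T-s)}e_n,\qquad u^*=\pi/|\pi|,$$
and take for $y_T$ the endpoint produced by $u^*$.

The function $|\pi(s)|=O((T-s)^{-1/4})$ is integrable. Summing the coordinates of the terminal constraint therefore shows that every admissible $u$ satisfies
$$\int_0^T\langle\pi,u-u^*\rangle\,ds=0.$$
This forces $u=u^*$ a.e. In particular, $u^*$ is optimal for $h_0=1_{[0,T/2]}(s)u_1$.

Suppose that (23) holds with $\tau=T$. Then, for some function $\chi\ge0$ and a.e. $s$,
$$S(T-s)p(T)+\lambda_01_{[0,T/2]}(s)e_1=\chi(s)\pi(s).$$
The coordinates $n\ge2$ give $p_n(T)=\chi(s)$ for all such $n$. Since $p(T)\in\ell^2$, it follows that $\chi=0$. The first coordinate then gives $p_1(T)=0$ and $\lambda_0=0$.

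Thus no nonzero multiplier exists, although each $V(s)$ is a unit ball. The centre $b$ in (20) cannot be allowed to vary with $s$, and "almost every $\tau$" in Corollary 3 cannot be replaced by "every $\tau$".

In one standard class, (20) is also necessary. Let $Y$ be a separable Hilbert space, let $U$ be its closed unit ball, let $h=g(s,y)+u$, and let $h_0$ be independent of $u$. Suppose that (23) holds on $[0,T]$ with $p(T)\ne0$. Then $p$ is norm continuous at $T$, and $u^*=p/|p|$ a.e. near $T$. So (20) holds with $b=-p(T)/|p(T)|$ and $\varepsilon=1/2$.

## References

Arutyunov, A.V., E.R. Avakov and A.F. Izmailov (2007), "Directional regularity and metric regularity", *SIAM J. Optim.* 18, 810–833.

Brezis, H. and F.E. Browder (1976), "A general principle on ordered sets in nonlinear functional analysis", *Adv. Math.* 21, 355–364.

Dolgopolik, M.V. (2019), "Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints", arXiv:1909.09886.

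Ekeland, I. (2011), "An inverse function theorem in Fréchet spaces", *Ann. Inst. H. Poincaré C* 28, 91–105.

Fattorini, H.O. (1964), "Time-optimal control of solutions of operational differential equations", *SIAM J. Control* 2, 54–59.

Fattorini, H.O. (1999), *Infinite Dimensional Optimization and Control Theory*, Cambridge University Press.

Fattorini, H.O. (2001), "Existence of singular extremals and singular functionals in reachable spaces", *J. Evol. Equ.* 1, 325–347.

Fattorini, H.O. (2005), *Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems*, Elsevier.

Fattorini, H.O. and H. Frankowska (1991), "Necessary conditions for infinite dimensional control problems", *Math. Control Signals Systems* 4, 41–67.

Frankowska, H. (1990), "Some inverse mapping theorems", *Ann. Inst. H. Poincaré C* 7,  183–234.

Jourani, A. and F.J. Silva (2018), "Metric regularity under Gâteaux differentiability with applications to optimization and stochastic optimal control problems", arXiv:1810.11617.

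Krastanov, M.I., N.K. Ribarska and Ts.Y. Tsachev (2011), "A Pontryagin maximum principle for infinite-dimensional problems", *SIAM J. Control Optim.* 49, 2155–2182.

Lebeau, G. and L. Robbiano (1995), "Contrôle exact de l'équation de la chaleur", *Comm. Partial Differential Equations* 20, 335–356.

Li, X. and J. Yong (1991), "Necessary conditions for optimal control of distributed parameter systems", *SIAM J. Control Optim.* 29, 895–908.

Liu, X., Q. Lü and X. Zhang (2018), "Finite codimensional controllability, and optimal control problems with endpoint state constraints", arXiv:1810.01334.

Liu, X., Q. Lü, H. Zhang and X. Zhang (2021), "Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems", arXiv:2102.00652.

Seierstad, A. (1999), "Necessary conditions involving generalized directional derivatives for optimal control of nonsmooth retarded Volterra integral equations in Banach space", Memorandum 23/99, Department of Economics, University of Oslo.

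Wang, G. and Y. Zhang (2016), "Decompositions and bang-bang properties", arXiv:1603.05362.
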